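# Limits of Greedy Diversified Recommendation without Repeated Items

Claude

*Autonomous unpublished manuscript*

## Abstract

Many interactive recommender systems never show an item to the same user twice, so each list changes what can be recommended later. The Linear Modular Dispersion Bandit of Ding et al. (2021) is evaluated under this rule, but its $1/4$ guarantee compares each list only with the best list still available. We compare a whole session with the best sequence of disjoint lists of $K\ge2$ items, assuming non-negative relevance scores and metric distances. Their greedy search always obtains $1/3$ of this benchmark, and no larger constant is valid for all $K$. For every $K$, we construct instances on which it obtains less than $\rho=0.40186\ldots$, an explicit algebraic number. As $K\to\infty$, $\rho$ is the exact ratio if the session uses up the catalog, or if greedy search runs for 6% more rounds than the benchmark. Without either condition, we prove a limiting guarantee of $0.381$. With bounded features, their learning algorithm attains our equal-horizon guarantees with $\tilde O(\sqrt n)$ scaled regret over $n$ rounds, and has linear worst-case regret at scale $\rho$.

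## 1 Introduction

An interactive recommender system serves a user over many rounds and learns from her feedback. Each list should be both relevant and diverse. The Linear Modular Dispersion Bandit (LMDB) of Ding et al. (2021) scores a list by a modular relevance term plus a sum of pairwise distances. Its learning algorithm, LMDH, builds each list by greedy search. The authors state an approximation ratio of $1/4$ and leave its improvement as future work.

In their experiments on real data, recommended items are removed from the candidate set. Their regret does not measure the cost of this removal, because it compares each list with the best list among the items that the learner has left. For a dispersion objective the cost can be large. An unusual item adds diversity to any list of ordinary items. Greedy search spends such items together in the first rounds, and the later lists become uniform.

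In this paper, we study how large the ratio can be when it is measured over the whole session. We assume non-negative relevance and metric distances throughout. Our contributions are the following: (1) we prove that greedy search has session ratio at least $1/3$, which is tight for $K=2$, and at least $0.381$ for large $K$; (2) for every $K\ge2$, we construct instances with ratio below $\rho=0.40186\ldots$; (3) we prove a matching guarantee $\rho-O(1/K)$ for sessions that use up the catalog, and for slightly longer greedy runs; (4) for sessions that use up the catalog, we show that the non-oblivious greedy rule has limiting ratio $\sqrt2-1$, and that exact optimization in each round has ratio $1/2$; (5) for bounded features, we transfer the equal-horizon guarantees and the hard instances to LMDH.

## 2 Related Work

### Diversified Recommendation

For a single list, Ravi, Rosenkrantz, and Tayi (1994) analyzed greedy search for metric dispersion by averaging triangle inequalities. Birnbaum and Goldman (2009) obtained its tight ratio $1/2$ with a factor-revealing linear program. We use both techniques. We also fold relevance scores into distances, as Gollapudi and Sharma (2009) did. With submodular relevance, ratio $1/2$ is achieved by a non-oblivious greedy rule and by local search (Borodin, Lee, and Ye 2012; see also Abbassi, Mirrokni, and Thakur 2013).

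Two works on several disjoint lists are closest to ours. Hassin, Rubinstein, and Tamir (1997) obtain ratio $1/2$ by planning all lists from one maximum matching. Their method needs the distances and the number of lists in advance. Zhang and Gionis (2020) allow each list its own candidate set. They show that building the lists one at a time then has no constant guarantee, and they give a different algorithm with ratio $1/6$. We study the one-at-a-time rule on a common catalog. We know of no earlier analysis of its ratio in this case.

### Interactive Recommendation

The rule against repeated items is common in online collaborative filtering (Bresler, Chen, and Shah 2014). Our benchmark leads to a form of policy regret (Arora, Dekel, and Tewari 2012). We use the confidence sets of Abbasi-Yadkori, Pál, and Szepesvári (2011). Following Yue and Guestrin (2011), we view an optimistic learner as a greedy search with additive errors. Zadicario and Milo (2026) analyze such errors for a single diversified list.

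## 3 Problem Formulation

Let $E$ be a catalog of $L$ items and let $K\ge2$. Each item has a relevance score $w(a)\ge0$. The distance $h$ is a metric, where we allow distinct items at distance zero. The utility of a list $A$ is

$$F(A)=\sum_{a\in A}w(a)+\sum_{\{a,a'\}\subseteq A}h(a,a').$$

This is the setting of Theorem 1 of Ding et al. (2021), since a non-negative combination of metrics is a metric. Our guarantees do not cover the dissimilarity $1-\cos$, which can violate the triangle inequality.

**Session.** A session of $n\le L/K$ rounds is a sequence of disjoint lists $A_1,\dots,A_n$ of $K$ items each. It is *complete* if $L=nK$. Let $\mathrm{OPT}_n$ be the maximum of $\sum_tF(A_t)$ over all such sessions.

**Greedy Search.** Each round starts from $A=\emptyset$. At each of $K$ steps, greedy search adds an unused item of largest gain $w(a)+\sum_{a'\in A}h(a,a')$. Ties are broken arbitrarily. Let $\mathrm{ALG}_n$ be its total utility after $n$ rounds.

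**Constants.** Let $q=0.440928\ldots$ be the unique root in $(0,1/2)$ of

$$q^2(1-q/2)^2=1-2q. \tag{1}$$

Define

$$\rho=\Big(\frac q2+\frac1q\Big)^{-1}=0.401863\ldots,\qquad T=1-q+\frac{q^2}2=0.65628\ldots,$$

and let $S=qT=0.28937\ldots$ and $Y=\rho(1-S^2)/2=0.18410\ldots$. For each $K$, put

$$\gamma_K=\frac{K\rho-1/2}{K-1},\qquad \kappa_K=\frac{\lfloor K^2/4\rfloor}{K(K-1)},\qquad c_K=\max\Big\{\frac13,\ \frac1{1/\gamma_K+2\kappa_K-2Y}\Big\}.$$

**Optimization.** The first theorem gives the guarantees of greedy search.

**Theorem 1.** *For every instance and every $n\le L/K$:*

1. *$\mathrm{ALG}_n\ge c_K\,\mathrm{OPT}_n$.*
2. *If the session is complete, then $\mathrm{ALG}_n\ge\gamma_K\,\mathrm{OPT}_n$.*
3. *If $\frac{1+\kappa_K}{1+Y}\,n\le n'\le L/K$, then $\mathrm{ALG}_{n'}\ge\gamma_K\,\mathrm{OPT}_n$.*

As $K\to\infty$, we have $c_K\to0.3816\ldots$ and $\gamma_K\to\rho$, and the factor in part 3 tends to $1.0556\ldots$. For lists of ten items, $c_{10}>0.364$ and $\gamma_{10}>0.390$. The next theorem limits any improvement.

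**Theorem 2.** *For every $K\ge2$ there is a $\bar\gamma_K<\rho$ with the following property. For every multiple $n$ of $K$, some instance with $L=nK$ has $0<\mathrm{ALG}_n\le\bar\gamma_K\,\mathrm{OPT}_n$ under every tie-breaking rule. Its catalog can be enlarged so that any given number of extra rounds earns nothing more. For $K=2$, $\bar\gamma_2$ can be taken arbitrarily close to $1/3$.*

Thus $1/3$ is the best constant that holds for all $K$, and the ratio in parts 2 and 3 of Theorem 1 is within $0.1/(K-1)$ of the best possible.

The case $K=2$ shows the mechanism. Place four items of zero relevance on a line at $0,0,1,2$. Greedy search may show $\{1,2\}$ and then $\{0,0\}$, earning $1$. The lists $\{0,1\}$ and $\{0,2\}$ earn $3$. For large $K$, the hard list passes through many stages. From one stage to the next, distances double and relevance falls.

**Other Rules.** Ding et al. chose their rule in place of the non-oblivious rule of Borodin, Lee, and Ye (2012), which runs greedy search with $w/2$ instead of $w$. Call a list *swap-optimal* if it cannot be improved by exchanging one of its items for an unused item.

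**Theorem 3.** *Consider complete sessions.*

1. *The worst-case ratio of the non-oblivious rule tends to $\sqrt2-1=0.41421\ldots$ as $K\to\infty$.*
2. *Every sequence of swap-optimal lists earns at least $\mathrm{OPT}_n/2$. The constant $1/2$ is tight for every $K$, even if each round shows the best available list.*

On complete sessions with long lists, the non-oblivious rule therefore has a strictly better worst case. Theorems 1–3 are proved in the Appendix.

## 4 Learning Algorithm

In LMDB, the gain of an item is $\eta^{*\top}\zeta$. The known vector $\zeta\in\mathbb R^{d+m}$ contains the item's $d$ relevance features and, for each of $m$ metrics, its total distance to the preceding items of the list. The preference vector $\eta^*$ is unknown. Each displayed item returns an independent Bernoulli reward whose mean is its gain. We assume that $\|\eta^*\|_2\le1$, that $\|\zeta\|_2\le1$ always, and that the relevance scores and the weights of the metrics are non-negative.

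We use LMDH in the form analyzed by Ding et al., with regularization parameter $1$. Let $\Phi_t=I+\sum\zeta\zeta^\top$, summed over the items shown before round $t$, and let $\hat\eta_t$ be the ridge estimate. LMDH runs greedy search on the unused items with each gain replaced by

$$\hat\eta_t^\top\zeta+\alpha\|\zeta\|_{\Phi_t^{-1}},\qquad \alpha=1+\sqrt{(d+m)\log(1+nK)+2\log(nK)}.$$

## 5 Regret Analysis

Define the $\gamma$-scaled *session regret* by

$$\bar R^\gamma(n)=\mathrm{OPT}_n-\frac1\gamma\,\mathbb E\sum_{t=1}^nF(A_t).$$

Its benchmark does not depend on which items the learner has consumed.

**Theorem 4.** *Under the assumptions of Section 4, LMDH satisfies the following.*

1. *For $\gamma=c_K$, and also for $\gamma=\gamma_K$ if the session is complete,*
$$\bar R^\gamma(n)\le\frac{\alpha K(K+1)}\gamma\sqrt{2n(d+m)\log(1+nK)}+1.$$
2. *Fix $K\ge2$ and $\gamma\ge\rho$, or fix $K=2$ and $\gamma>1/3$. There are complete sessions with $d=m=1$ on which $\bar R^\gamma(n)=\Omega(n)$, as $n$ grows through the multiples of $K$.*

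Hence $1/3$ is the largest scale at which LMDH has sublinear session regret for all $K$. On complete sessions, the threshold tends to $\rho$ as $K$ grows. The proof is in the Appendix.

## 6 Conclusion and Future Work

When items are not repeated, the greedy search of LMDB guarantees a third of the best session. No analysis can raise this to $\rho=0.40186\ldots$ for any list size $K\ge2$. We proved that $\rho$ is the exact limit for complete sessions and for slightly longer greedy runs. For arbitrary catalogs and equal horizons, a gap between $0.381$ and $\rho$ remains as $K\to\infty$. We conjecture that $\rho$ is the answer there too.

## Appendix A: Proof of Theorem 1

We first assign prices to the items that bound $\mathrm{OPT}_n$. We then bound the price of each greedy list by its utility. A distribution written in place of an item denotes an expectation.

### Prices

Consider a run of $n'\ge n$ rounds, and let $U$ be the set of items never shown. If $U$ is empty, add a dummy item of relevance $0$ at the location of the last item shown. Its gain never exceeds the gain of that item, so the run remains greedy. Order the items by the step at which they are chosen, with $U$ last.

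Let $H(a,a')=w(a)+w(a')+(K-1)h(a,a')$. For every list of $K$ items,

$$F(A)=\frac1{K-1}\sum_{\{a,a'\}\subseteq A}H(a,a').$$

Apply the minimax theorem to the matrix $M(x,a)=w(x)+(K-1)h(x,a)$, where $x\in U$ and $a\in E$. It gives a value $\Lambda\ge0$ and distributions $\nu$ on $U$ and $\xi$ on $E$ such that

$$M(\nu,a)\ge\Lambda\quad(a\in E),\qquad M(x,\xi)\le\Lambda\quad(x\in U).$$

If $U$ consists of the dummy item, then $\Lambda=0$. Define

$$\pi(a)=H(a,\nu),\qquad D(a)=\max\Big\{2\Lambda,\max_{a'\text{ after }a}H(a,a')\Big\},\qquad b(a)=\min\{\pi(a),D(a)-\Lambda\}.$$

We call $b(a)$ the price of $a$, and write $b(A)=\sum_{a\in A}b(a)$.

**Lemma 1.** *For any run, greedy or not,*

$$\mathrm{OPT}_n\le\sum_{t=1}^{n'}b(A_t)+\big((1+\kappa_K)n-n'\big)K\Lambda.$$

*Proof.* For $x,x'\in U$, the triangle inequality gives $H(x,x')\le M(x,\xi)+M(x',\xi)\le2\Lambda$. Hence $\pi(x)\le2\Lambda=D(x)$ on $U$. For a shown item, $\pi(a)\le D(a)$ because all of $U$ comes after it. Also $\pi(a)=w(a)+M(\nu,a)\ge\Lambda$. Therefore $b\ge\Lambda$ everywhere, with equality on $U$.

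Call $a$ *capped* if $b(a)=D(a)-\Lambda$. Then $\pi(a)\le b(a)+\Lambda$ for capped items, and $\pi(a)=b(a)$ for the others. The triangle inequality gives $H(a,a')\le\pi(a)+\pi(a')$. For $a$ before $a'$ there are three cases.

- If neither is capped, then $H(a,a')\le b(a)+b(a')$.
- If exactly one is capped, then $H(a,a')\le b(a)+b(a')+\Lambda$.
- If both are capped, then $H(a,a')\le D(a)=b(a)+\Lambda\le b(a)+b(a')$.

A list has at most $\lfloor K^2/4\rfloor$ pairs of the second kind. So every list $O$ satisfies

$$F(O)\le\sum_{a\in O}\big(b(a)-\Lambda\big)+(1+\kappa_K)K\Lambda.$$

Sum this over $n$ disjoint lists. The terms $b(a)-\Lambda$ are non-negative and vanish on $U$, so their total is at most $\sum_tb(A_t)-n'K\Lambda$. ∎

### Constraints on one list

Fix a greedy list $A=(a_1,\dots,a_K)$ with gains $\Delta_1,\dots,\Delta_K$, so that $F(A)=\sum_{j\le K}\Delta_j$. Write $w_j=w(a_j)$, $b_j=b(a_j)$, $\ell=\Lambda/(K-1)$, and

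$$p_j=\frac{w(\nu)}{K-1}+h(a_j,\nu),\qquad r_j=\max_{a\text{ after }a_j}\Big\{\frac{w(a)}{K-1}+h(a_j,a)\Big\}.$$

Then $\ell\le p_j\le r_j$, and

$$\pi(a_j)=w_j+(K-1)p_j,\qquad D(a_j)=\max\{2\Lambda,\ w_j+(K-1)r_j\}.$$

Set $w_{K+1}=0$ and $\Delta_{K+1}=\sum_{j\le K}p_j$. The items of $U$ are available at every step. Averaging their gains under $\nu$ gives

$$(i-1)\ell\le\sum_{j<i}p_j\le\Delta_i\qquad(1\le i\le K+1), \tag{2}$$

where the case $i=K+1$ holds by definition. Summing over $i\le K$ gives

$$K\Lambda\le2F(A). \tag{3}$$

If $a$ and $a'$ are both available at step $i$, we add their gains and use the triangle inequality through $a_1,\dots,a_{i-1}$ to get

$$w(a)+w(a')+(i-1)h(a,a')\le2\Delta_i. \tag{4}$$

In particular,

$$w_j+(i-1)r_j\le2\Delta_i\qquad(1\le i\le j\le K). \tag{5}$$

The main constraint says that the gains can grow quickly only if the earlier gains were already large:

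$$w_j+w_{j+1}+(i-1)(\Delta_{j+1}-\Delta_j)\le2\Delta_i\qquad(1\le j\le K,\ 1\le i\le j+1). \tag{6}$$

To prove (6), first let $i\le j$. If $j<K$, then $a_{j+1}$ was available at step $j$. Hence $\Delta_{j+1}-\Delta_j\le h(a_j,a_{j+1})$, and (4) applies. If $j=K$, then $\Delta_{K+1}-\Delta_K\le p_K\le r_K$ by (2), and (5) applies. Now let $i=j+1$. If $\Delta_{j+1}\ge\Delta_j$, the claim follows from the case $i=j$. Otherwise it follows from $w_j+w_{j+1}\le\Delta_j+\Delta_{j+1}$.

We now pass to the interval $[0,1]$. Let $I_j=(\frac{j-1}K,\frac jK)$. In expressions involving $u$, the index $j$ is the one with $u\in I_j$. Let $g$ be the piecewise linear function with $g(\frac{i-1}K)=\Delta_i/K$ for $i\le K+1$, and let $P(s)=\int_0^sp_j\,du$. Linear interpolation of (2), (5) and (6) gives

$$\ell s\le P(s)\le g(s),\qquad P(1)=g(1)=\Delta_{K+1}/K, \tag{7}$$

$$w_j/K+s\,r_j\le2g(s)\qquad\big(0\le s\le\tfrac{j-1}K\big), \tag{8}$$

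$$(w_j+w_{j+1})/K+s\,g'(u)\le2g(s)\qquad(0\le s\le u). \tag{9}$$

Since $\Delta_1=w_1$, we also have

$$K^2\int_0^1g=F(A)+\frac{\Delta_{K+1}-w_1}2. \tag{10}$$

### An integral identity

The following identity supplies the multipliers for these constraints. Let

$$\phi(u)=\max\{qu/2,\ 1-(1-u)/\rho\}.$$

The two pieces meet at $u=T$, where $\phi(T)=S/2$. Using $1-T=q(1-q/2)$ and (1),

$$\int_0^1\phi=\frac q4+\frac q2\Big(1-\frac q2\Big)^2=\frac1{2\rho}-1. \tag{11}$$

Define $T<\tau<\tau'<1$ by $\phi(\tau)=S$ and $\phi(\tau')=T$. Note that $2S<T$. On $[S,T]$, the function

$$k(s)=\frac1q-2\rho-\frac\rho2\,\mathbf 1[s\le2S]$$

is positive. For a continuous function $g$ on $[0,1]$, define

$$\psi(u)=\begin{cases}g(2\phi(u)),&0\le u\le\tau,\\[2pt] 2g(\phi(u)),&\tau<u\le\tau',\\[2pt] 2\phi(u)\int_S^Tk(s)g(s)\,ds\Big/\int_S^Tk(s)\,s\,ds,&\tau'<u\le1.\end{cases}$$

**Lemma 2.** *For every continuous $g$, $\ \int_0^1(\phi'g+\psi)=\frac1\rho\int_0^1g$.*

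*Proof.* We have $\int_0^1\phi'g=\frac q2\int_0^Tg+\frac1\rho\int_T^1g$. Integrating $\psi$ over $[0,T]$, $[T,\tau]$, $[\tau,\tau']$ and $[\tau',1]$ gives

$$\int_0^1\psi=\frac1q\int_0^Sg+\frac\rho2\int_S^{2S}g+2\rho\int_S^Tg+C\int_S^Tkg,$$

where $C$ does not depend on $g$. Since $q/2+1/q=1/\rho$,

$$\int_0^1(\phi'g+\psi)=\frac1\rho\int_0^1g+(C-1)\int_S^Tkg.$$

For $g(s)=s$ we have $\psi=2\phi$. The left side is then $1+\int_0^1\phi$, which equals $1/(2\rho)$ by (11). Hence $C=1$. ∎

### The price of a greedy list

**Lemma 3.** *If $K\ge3$, then $b(A)+YK\Lambda\le F(A)/\gamma_K$.*

*Proof.* For $u\le\tau$ we have $2\phi(u)\le u$. Taking $s=2\phi(u)$ in (9) gives

$$\psi(u)\ge\frac{w_j+w_{j+1}}{2K}+\phi(u)g'(u).$$

By telescoping and $w\ge0$, we have $\int_0^\tau(w_{j+1}-w_j)\,du\ge-w_1/K$. Therefore

$$\int_0^\tau(\phi'g+\psi)\ge\phi(\tau)g(\tau)+\int_0^\tau\frac{w_j}K\,du-\frac{w_1}{2K^2}.$$

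On $[\tau,1]$, we use $g\ge P$ and integrate by parts:

$$\int_\tau^1(\phi'g+\psi)\ge P(1)-\phi(\tau)P(\tau)+\int_\tau^1(\psi-\phi p_j)\,du.$$

Let $X(u)=w_j$ for $u\le\tau$, and $X(u)=K(\psi(u)-\phi(u)p_j)$ for $u>\tau$. Add the last two displays and multiply by $K^2$. By Lemma 2, (7), (10) and $\rho<1$,

$$\frac1\rho\Big(F(A)+\frac{\Delta_{K+1}}2\Big)\ge K\Delta_{K+1}+K\int_0^1X. \tag{12}$$

We claim that

$$X(u)\ge0\qquad\text{and}\qquad X(u)\ge b_j-(K-1)p_j+\phi(u)\Lambda\,\mathbf 1[u>\tau]. \tag{13}$$

For $u\le\tau$ this follows from $w_j\ge0$ and $b_j\le\pi(a_j)$.

Let $u>\tau$ and write $\phi=\phi(u)$. Then $\psi(u)$ is a weighted average of values $2\phi\,g(s)/s$ with $0<s\le\min\{\phi,T\}$. Every such $s$ is at most $(j-1)/K$. For $j=K$, this holds because $T<2/3\le(K-1)/K$. For $j<K$, it holds because $1/\rho>2$ gives $\phi\le1-2(K-j)/K\le(j-1)/K$. So (8) and (7) yield $\psi(u)\ge w_j/K+\phi r_j$ and $\psi(u)\ge2\phi\ell$. That is,

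$$X(u)\ge w_j+K\phi(r_j-p_j)\ge0,\qquad X(u)\ge K\phi(2\ell-p_j).$$

If $D(a_j)=w_j+(K-1)r_j$, then

$$b_j\le(1-\phi)\pi(a_j)+\phi\big(D(a_j)-\Lambda\big)=w_j+(K-1)p_j+(K-1)\phi(r_j-p_j)-\phi\Lambda,$$

and the first bound on $X$ gives (13). If instead $D(a_j)=2\Lambda$, then $b_j=\Lambda$ and $\ell\le p_j\le2\ell$. The second bound gives

$$X(u)\ge(K-1)\phi(2\ell-p_j)=\phi\Lambda-\phi(K-1)(p_j-\ell)\ge\phi\Lambda+\Lambda-(K-1)p_j.$$

This proves (13).

Using $X\ge0$ in (12) gives $\Delta_{K+1}\le F(A)/(K\rho-1/2)$. Now use the other half of (13), together with $\int_\tau^1\phi=Y$:

$$b(A)+YK\Lambda\le\frac{F(A)}\rho+\Big(\frac1{2\rho}-1\Big)\Delta_{K+1}\le\frac{K-1}{K\rho-1/2}\,F(A).\qquad∎$$

### Completing the proof

For $K\ge3$, Lemmas 1 and 3 give

$$\mathrm{OPT}_n\le\frac{\mathrm{ALG}_{n'}}{\gamma_K}+\big((1+\kappa_K)n-(1+Y)n'\big)K\Lambda.$$

Part 2 follows because $\Lambda=0$ in a complete session. Part 3 follows because the last term is not positive. For $n'=n$, inequality (3) and $\kappa_K>Y$ give

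$$\mathrm{OPT}_n\le(1/\gamma_K+2\kappa_K-2Y)\,\mathrm{ALG}_n.$$

If $K\ge5$, then $\gamma_K>0.377$ and $\kappa_K\le0.3$, so this factor is below $3$.

For $K\le4$, by Lemma 1 it remains to show $b(A)+\kappa_KK\Lambda\le3F(A)$. From $w_j\le\Delta_1$, (2) and (5),

$$\sum_{j<K}b_j\le(K-1)(\Delta_1+\Delta_K),\qquad b_K+\Lambda\le D(a_K)\le\frac{2(K-1)}{i-1}\Delta_i\quad(2\le i\le K).$$

- For $K=2$, we get $b(A)+\Lambda\le\Delta_1+3\Delta_2$.
- For $K=3$, averaging $i=2$ and $i=3$ gives $b(A)+\Lambda\le2\Delta_1+2\Delta_2+3\Delta_3$.
- For $K=4$, taking $i=3$ and using $\Lambda/3=\ell\le\Delta_2$ gives $b(A)+\frac43\Lambda\le3\Delta_1+\Delta_2+3\Delta_3+3\Delta_4$.

Finally, for $K=2$ we have $\gamma_2<c_2=1/3$, so parts 2 and 3 follow from part 1. This proves Theorem 1. ∎

The regret analysis needs a version with errors.

**Lemma 4.** *Suppose that each choice in round $t$ has gain within $e_t$ of the largest available gain. Then Theorem 1 holds after adding $\binom{K+1}2\sum_te_t$ to the utility of the run.*

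*Proof.* Lemma 1 is unaffected. When bounding the price of the list of round $t$, raise $w(a_j)$ by $(K+1-j)e_t$ for the items of that list only. At step $j$, the item $a_j$ is raised by at least $e_t$ more than any other available item, so the list becomes exactly greedy. Its utility rises by $\binom{K+1}2e_t$, its prices do not decrease, and $\nu$ and $\Lambda$ are unchanged. Hence (3), Lemma 3 and the bounds for $K\le4$ hold with $F(A)+\binom{K+1}2e_t$ in place of $F(A)$. ∎

## Appendix B: Proof of Theorem 2

### From a gain curve to an instance

Let $g$ be a continuous convex function on $[0,1]$ with $0\le g'\le2$ and $\min_s(g(s)-s)=0$. For $0\le x\le2$, define

$$W(x)=\min_{0\le s\le1}\big(g(s)-sx/2\big).$$

This function is concave and non-negative, and $W(2)=0$. Let $\delta_j$ be the average of $g'$ on $I_j$, and let $\delta_{K+1}=2$. Put $\Delta_j=Kg(\frac{j-1}K)$, so that $\Delta_{j+1}-\Delta_j=\delta_j$.

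There are $K+1$ types of item, and type $K+1$ is called the *filler*. Items of the same type are at distance $0$. For types $i<j$, set

$$h(i,j)=K\int_{I_i}\max\{g'(s),\delta_j/2\}\,ds,\qquad w_j=\Delta_j-\sum_{i<j}h(i,j).$$

For $i<j$, the distance $h(i,j)$ is non-decreasing in both indices. Since $g'\le\delta_j$ on $I_i$,

$$\max\{\delta_i,\delta_j/2\}\le h(i,j)\le(\delta_i+\delta_j)/2\le\delta_j. \tag{14}$$

In a triangle $i<j<l$, the longest side is $h(j,l)\le(\delta_j+\delta_l)/2\le h(i,j)+h(i,l)$. So the triangle inequality holds. By convexity,

$$w_j=K\min_{0\le s\le(j-1)/K}\big(g(s)-s\delta_j/2\big)\ge KW(\delta_j)\ge0,\qquad w_{K+1}=0. \tag{15}$$

Suppose the current list consists of the types $1,\dots,l-1$. Type $l$ has gain $\Delta_l$. By (14), no other type does better:

- A type $j>l$ has gain $\Delta_j-\sum_{l\le i<j}h(i,j)\le\Delta_j-\sum_{l\le i<j}\delta_i=\Delta_l$.
- A type $j<l$ has gain $\Delta_j+\sum_{j<i<l}h(j,i)\le\Delta_j+\sum_{j<i<l}\delta_i\le\Delta_l$.

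To remove ties, add $\varepsilon(K+1-j)$ to $w_j$ and add $K\varepsilon$ to every distance between different types. Type $l$ then beats every other type at step $l$ by at least $\varepsilon$.

Take $N$ copies of each type $j\le K$ and $NK(K-1)$ fillers, and let $n=NK$. Greedy search shows the list $(1,\dots,K)$ exactly $N$ times. Afterwards it shows only fillers and earns nothing, even if more fillers and rounds are added. The benchmark can put each non-filler in its own list with $K-1$ fillers. Before the perturbation, these two sessions earn $NF_0$ and $N\Pi$, where

$$F_0=\sum_{j\le K}\Delta_j,\qquad \Pi=\sum_{j\le K}w_j+K(K-1)g(1).$$

Here we used $\sum_{j\le K}h(j,K+1)=\Delta_{K+1}=Kg(1)$. Since $\varepsilon$ can be arbitrarily small and independent of $N$, it suffices to find $g$ with $F_0<\rho\Pi$.

### A curve with two slopes

For an integer $1\le v<K$, take $g(s)=s+(s-1+v/K)_+$. All relevance scores are zero before the perturbation, and

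$$\frac{F_0}\Pi=\frac{\binom K2+\binom v2}{(K-1)(K+v)}. \tag{16}$$

For $K=2$ and $v=1$, this is $1/3$. For $v=2$ and $K=3,4,5,6$, it is $2/5$, $7/18$, $11/28$ and $2/5$. All of these are below $\rho$.

### The extremal curve

For $K\ge7$, take

$$g(s)=s+(s-T)_++\sum_{i\ge1}2^{-i}(q^iT-s)_+.$$

Its slope is $2$ on $(T,1)$, and $2^{-i}$ on $(q^{i+1}T,q^iT)$ for $i\ge0$. It equals $s$ on $[S,T]$.

Let $\psi$ be the function associated with $g$ in Lemma 2. For almost every $u<T$, we have $g'(qu)=g'(u)/2$, so the minimum defining $W(g'(u))$ is attained at $s=qu=2\phi(u)$. For $u>T$, the value $\psi(u)$ depends only on $g$ restricted to $[S,T]$, so $\psi(u)=2\phi(u)$. In both cases,

$$\psi(u)=W(g'(u))+\phi(u)g'(u).$$

Lemma 2 therefore gives

$$\int_0^1g=\rho\Big(g(1)+\int_0^1W(g'(u))\,du\Big).$$

By (15) and Jensen's inequality, $\sum_{j\le K}w_j\ge K^2\int_0^1W(g'(u))\,du$. Hence

$$\rho\Pi\ge K^2\int_0^1g-\rho Kg(1).$$

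On each $I_j$, the trapezoid rule overestimates $\int g$ by at most $1/(8K^2)$ times the increase of $g'$ on that interval. The total increase is at most $2$, so

$$F_0\le K^2\int_0^1g+\frac14-\frac K2\big(g(1)-g(0)\big).$$

Here $g(1)=2-T=1.34371\ldots$ and $g(0)=qT/(2-q)=0.18560\ldots$. Thus $\rho\Pi-F_0\ge0.039K-1/4$, which is positive for $K\ge7$. This proves Theorem 2. ∎

## Appendix C: Proof of Theorem 3

For any point $c$, the triangle inequality gives

$$\mathrm{OPT}_n\le\sum_{a\in E}\big(w(a)+(K-1)h(a,c)\big). \tag{17}$$

In a complete session, this sum splits over the lists shown.

**Part 1.** Let $\rho_0=\sqrt2-1$. Apply the constraints of Appendix A to the scores $w/2$, with $\nu$ concentrated on the dummy item $c$. Let $F'(A)$ be the utility of a list under these scores. Then $\Delta_{K+1}=\sum_{a\in A}h(a,c)$.

Let $\sigma$ be the largest slope of $g$ on $(1-\rho_0,1)$. By (9), $g(s)\ge s\sigma/2$ for $s\le1-\rho_0$. For larger $s$, we have $g(s)\ge g(1)-(1-s)\sigma$. Therefore

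$$\int_0^1g\ge\rho_0\,g(1)+\sigma\Big(\frac{(1-\rho_0)^2}4-\frac{\rho_0^2}2\Big)=\rho_0\,g(1).$$

By (10), $F'(A)\ge(K\rho_0-1/2)\sum_{a\in A}h(a,c)$. Also $F(A)=F'(A)+\frac12\sum_{a\in A}w(a)$. Since $(K\rho_0-1/2)/(K-1)<1/2$, inequality (17) shows that the ratio is at least $(K\rho_0-1/2)/(K-1)$.

Conversely, on the perturbed two-slope instances of Appendix B, halving the scores leaves type $l$ the unique best choice at step $l$. If $v/K\to\rho_0$, then (16) tends to $(1+\rho_0^2)/(2+2\rho_0)=\rho_0$.

**Part 2.** Choose $c\in A_n$ to minimize $\sum_{a\in A_n}h(a,c)$. By averaging, $(K-1)\sum_{a\in A_n}h(a,c)$ is at most twice the dispersion of $A_n$. So $A_n$ contributes at most $2F(A_n)$ to (17).

For an earlier list $A$ and each $a\in A$, swap-optimality gives

$$w(a)+\sum_{a'\in A}h(a,a')\ge\sum_{a'\in A\setminus\{a\}}h(c,a').$$

Summing over $a\in A$ shows that $A$ also contributes at most $2F(A)$.

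For tightness, let all relevance scores be zero and let $0<\varepsilon<1$. Take $NK$ items at mutual distance $1+\varepsilon$, and $NK(K-1)$ identical fillers at distance $1$ from each of them. The best available list contains no filler until the other items run out. This earns $N(1+\varepsilon)\binom K2$ in total, whereas one non-filler per list earns $NK(K-1)$. This proves Theorem 3. ∎

## Appendix D: Proof of Theorem 4

We use Theorem 2 of Abbasi-Yadkori, Pál, and Szepesvári (2011). Consider ridge regression with regularizer $I$, predictable features, conditionally $1$-sub-Gaussian noise and $\|\eta^*\|_2\le1$. With probability at least $1-\delta$, for all $t$,

$$\|\hat\eta_t-\eta^*\|_{\Phi_t}\le1+\sqrt{\log\det\Phi_t+2\log(1/\delta)}.$$

Order the observations by round and position, and take $\delta=1/(nK)$. Since $\det\Phi_t\le(1+nK)^{d+m}$ for $t\le n+1$, the right side is at most $\alpha$. Call this event $\mathcal E$.

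Let $s_t\le1$ be the largest value of $\|\zeta\|_{\Phi_t^{-1}}$ among the items chosen in round $t$. On $\mathcal E$, every index is at least the true gain, and the index of a chosen item exceeds its gain by at most $2\alpha s_t$. So each choice is within $e_t=2\alpha s_t$ of the largest available gain. Moreover, $\det\Phi_{t+1}\ge(1+s_t^2)\det\Phi_t$, which gives

$$\sum_{t=1}^ns_t^2\le2\sum_{t=1}^n\log(1+s_t^2)\le2(d+m)\log(1+nK). \tag{18}$$

**Part 1.** On $\mathcal E$, Lemma 4 gives

$$\gamma\,\mathrm{OPT}_n\le\sum_tF(A_t)+\alpha K(K+1)\sum_ts_t.$$

Apply the Cauchy–Schwarz inequality and (18). The complement of $\mathcal E$ contributes at most $\delta\,\mathrm{OPT}_n\le1$.

**Part 2.** Take the perturbed instances of Theorem 2 with $\bar\gamma_K<\gamma$. Use the relevance score as the single relevance feature and the distance as the single metric. Scale both by a common constant so that $\|\zeta\|_2\le1$, and let $\eta^*=(1/2,1/2)$. After the types $1,\dots,l-1$, type $l$ beats all other types by a margin $\varepsilon'>0$ that does not depend on $N=n/K$.

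Condition on $\mathcal E$, and call a round *uncertain* if $2\alpha s_t\ge\varepsilon'$. By (18), there are at most $J=O(\log^2n)$ uncertain rounds. In any other round in which all $K$ non-filler types remain, LMDH shows the list $(1,\dots,K)$.

By induction, before a round $t\le N-KJ$ each non-filler type has been used at most $t-1+KJ<N$ times. Hence the list $(1,\dots,K)$ is shown at least $N-(K+1)J$ times, and at most $N$ times. At most $K(K+1)J$ non-fillers appear in other lists. Each list earns at most $K$, and lists of fillers earn nothing. The complement of $\mathcal E$ adds at most $1$ to the expected utility. Therefore

$$\mathbb E\sum_tF(A_t)\le\mathrm{ALG}_n+O(\log^2n)\le\bar\gamma_K\,\mathrm{OPT}_n+O(\log^2n).$$

Since $\mathrm{OPT}_n=\Omega(n)$ and $\bar\gamma_K<\gamma$, we obtain $\bar R^\gamma(n)=\Omega(n)$. This proves Theorem 4. ∎
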